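# A Universal Equation, but No Universal Set of Observables, for the Koopman Operator

Claude

*Autonomous unpublished manuscript*

A finite faithful representation of a dynamical system consists of finitely many observables and an equation that they obey. This article determines which of the two can be chosen independently of the system. We prove three results. (i). No finite set of continuous observables of left-infinite sequences embeds the inverse-limit spaces of all smooth interval maps, or even of all those with zero entropy (Theorem 3). (ii). A homeomorphism of a compact metric space has a finite faithful representation with a Lipschitz equation if and only if its dimension and its topological entropy are finite (Theorem 4). (iii). For each $m$, a single Lipschitz ordinary differential equation represents every such homeomorphism of dimension at most $m$ (Theorem 5).

## 1 Detailed Motivation

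Data-driven modelling presupposes that the system behind the data obeys a reasonably simple equation in finitely many variables. Mezić [1] formalized this as a finite faithful representation: a finite set of observables that separates states, and on which the Koopman operator acts through a possibly nonlinear map. Delay coordinates give such representations for generic smooth systems [2], and there are related results for reservoir computers [3, 4, 5]. In these results the observables have to be in general position relative to the system.

Manjunath and de Clercq [6] proposed something stronger. A driven system with the unique solution property defines finitely many observables on the space of all left-infinite input sequences. They suggested that these observables are universal, in that their restriction to the inverse-limit space of any map is faithful. They proved faithfulness for homeomorphisms, and obtained a semi-conjugacy for other maps. Their second aim was an equation of low functional complexity, for which they gave numerical evidence. This raises two questions. Can a finite faithful representation be universal? And which systems have one whose equation has finite complexity, as measured by its Lipschitz constant?

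We first show that universal observables do not exist, whatever the driven system and however large its finite dimension. This does not follow merely from the infinite dimension of the sequence space. Two sequences that are given the same state need not be histories of a common map, and for homeomorphisms the last input alone is a universal observable. The proof has to find two confused histories that are compatible with one deterministic law.

For the second question, the Menger–Nöbeling theorem gives a representation with a continuous equation whenever the dimension is finite. Robinson and Sánchez-Gabites [7] developed this for attractors of homeomorphisms. More regular equations have needed geometric hypotheses. Projections of sets of finite box dimension can give Hölder equations [8], and a hypothesis on the Assouad dimension gives equations that are Lipschitz up to logarithms [9]. Every homeomorphism is bi-Lipschitz in some compatible metric (see [10]), but that metric need not have any finite-dimensional geometry. Metrics that control both the Lipschitz constant and a fractal dimension have been constructed for special classes, notably expansive systems [11, 12]. In the other direction, Kushnirenko's inequality shows that a Lipschitz equation forces finite entropy.

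We prove that dimension and entropy are the only obstructions. No smoothness, expansiveness or condition on periodic points is assumed. The constants in the proof are uniform, and this lets us place all systems of a given dimension inside one differential equation. A classical statement of this kind is Krieger's embedding of subshifts into a full shift [13]. Our result applies in every dimension, and also to finite-entropy systems that are not even factors of subshifts [14]. Finally, we show that "Lipschitz" cannot be replaced by "continuously differentiable".

## 2 Preliminaries

A *dynamical system* $(W,T)$ is a continuous surjection $T$ of a nonempty compact metric space $(W,d)$. It is *invertible* if $T$ is a homeomorphism. An *embedding* of $W$ is a continuous injective map.

We write $\dim$ for topological dimension, and use three facts about separable metric spaces from [15, Chapter 1].

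**(F1).** A countable union of closed sets of dimension at most $e$ has dimension at most $e$.

**(F2).** If a subset $A$ has dimension at most $e$, where $e\ge0$, then every point of the ambient space has arbitrarily small open neighborhoods $V$ with $\dim(A\cap\partial V)\le e-1$.

**(F3).** An inverse limit of a sequence of compact spaces of dimension at most $e$ has dimension at most $e$.

Logarithms are to base 2, and $\operatorname{ent}(T)$ denotes topological entropy. A set $S\subset W$ is *$(\ell,\epsilon)$-spanning* if for each $x\in W$ there is $z\in S$ with $d(T^kx,T^kz)<\epsilon$ for $0\le k<\ell$. The definition of entropy gives the following fact.

**(F4).** If $\operatorname{ent}(T)<1$ and $\epsilon>0$, then for all large $\ell$ there is an $(\ell,\epsilon)$-spanning set with at most $2^\ell$ points.

As in [6], $\overleftarrow U$ denotes the space of left-infinite sequences $(\dots,u_{-2},u_{-1})$ in $U$, with the product topology. The *inverse-limit system* of a dynamical system $(U,T)$ is given by
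$$\widehat U_T=\{\overleftarrow u\in\overleftarrow U: Tu_{-i-1}=u_{-i}\text{ for all }i\ge1\},\qquad \widehat T(\dots,u_{-1})=(\dots,u_{-1},Tu_{-1}).$$
It is invertible, $\dim\widehat U_T\le\dim U$ by (F3), and $\operatorname{ent}(\widehat T)=\operatorname{ent}(T)$ by [16].

## 3 Koopman Operator and Faithful Representations

The Koopman operator of $(W,T)$ acts on observables by $\mathcal Kf=f\circ T$. The following is the continuous version of the notion in [1].

**Definition 1.** A *finite faithful representation* of $(W,T)$ is a pair $(\mathbf f,G)$, where $\mathbf f=(f_1,\dots,f_N):W\to\mathbb R^N$ is an embedding and $G:\mathbb R^N\to\mathbb R^N$ satisfies $\mathcal K\mathbf f=G\circ\mathbf f$. We call it a *Lipschitz representation* if $G$ is Lipschitz.

By Kirszbraun's theorem, a Lipschitz map on $\mathbf f(W)$ extends to $\mathbb R^N$ with the same constant. So only the behavior of $G$ on $\mathbf f(W)$ matters. We recall two theorems, one that restricts Lipschitz representations and one that helps to build them.

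**Theorem 1. (Kushnirenko's Inequality; see [17, Theorem 3.2.9].)** *If $Y\subset\mathbb R^N$ is compact and $G:Y\to Y$ is $L$-Lipschitz with $L\ge1$, then $\operatorname{ent}(G)\le N\log L$.*

**Definition 2.** A symmetric function $q:W\times W\to[0,\infty)$ is *$D$-doubling* if, for every $r>0$, each set of $q$-diameter at most $r$ is a union of at most $D$ sets of $q$-diameter at most $r/2$.

**Theorem 2. (Assouad's Embedding Theorem [18]; see [19, Theorem 12.2 and Proposition 14.5].)** *Suppose that $q$ is $D$-doubling, vanishes exactly on the diagonal, and satisfies $q(x,z)\le K\max(q(x,y),q(y,z))$. Then there are constants $N$, $A$ and $\alpha\in(0,1)$, depending only on $D$ and $K$, and a map $\mathbf f:W\to\mathbb R^N$ such that*
$$A^{-1}q(x,y)^\alpha\le|\mathbf f(x)-\mathbf f(y)|\le A\,q(x,y)^\alpha .$$

## 4 Inverse-Limit Spaces and the Non-Embedding Theorem

The idea of this section is that finitely many observables always have a level set of finite codimension, and that every such set contains two histories of a common map. Since the observables are only continuous, we measure codimension by local homology, as is done in infinite-dimensional topology [20].

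For a bounded open interval $J$, let $X_J$ be the space of eventually constant sequences $s=(s_1,s_2,\dots)$ in $J$, with the metric $\sum_i2^{-i}|s_i-s_i'|$. A *box* is a space $E=J^k\times X_{J'}$ with $k\ge0$. Fixing one of the first $k$ coordinates gives a *slice* of $E$, which we regard as a box with $k-1$ in place of $k$. We write $\mathsf H_i$ for singular homology with coefficients in $\mathbb Z/2$.

**Definition 3.** A closed subset $F$ of a box $E$ has *codimension at most $c$ in $E$* if $\mathsf H_i(O,O\setminus F)\ne0$ for some open $O\subset E$ and some $i\le c$.

This forces $F\neq\emptyset$ and $c\ge0$. A box has codimension at most $0$ in itself.

**Lemma 1.** *Let $F$ have codimension at most $c$ in $E$.*

*(i). If $F$ is a finite union of closed sets, then one of them has codimension at most $c$ in $E$.*

*(ii). If $\theta:E\to\mathbb R$ is bounded and continuous, then some $F\cap\theta^{-1}(t)$ has codimension at most $c+1$ in $E$.*

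*(iii). If $F$ lies in a slice $E'$, then $F$ has codimension at most $c-1$ in $E'$.*

*(iv). If $E=X_J$ and $J'\subset J$ is an open interval, then for all large $k$ the set $F\cap E_k$ has codimension at most $c$ in $E_k=J^k\times X_{J'}$.*

**Proof.** Fix a nonzero class $z\in\mathsf H_i(O,O\setminus F)$ with $i\le c$.

(i). It suffices to treat $F=F_1\cup F_2$. Put $O_1=O\setminus F_1$. The claim follows from the exact sequence
$$\mathsf H_i(O_1,O_1\setminus F_2)\to\mathsf H_i(O,O\setminus F)\to\mathsf H_i(O,O\setminus F_1).$$

(ii). Suppose that the claim fails, and write $F_I=F\cap\theta^{-1}(I)$. For $a<t<b$, the first group in the Mayer–Vietoris sequence
$$\mathsf H_{i+1}(O,O\setminus F_{\{t\}})\to\mathsf H_i(O,O\setminus F_{[a,b]})\to\mathsf H_i(O,O\setminus F_{[a,t]})\oplus\mathsf H_i(O,O\setminus F_{[t,b]})$$
vanishes. Repeated bisection therefore gives closed intervals $I_n$, decreasing to a point $t$, such that $z$ has nonzero image in every $\mathsf H_i(O,O\setminus F_{I_n})$. Chains have compact support, so the direct limit of these groups is $\mathsf H_i(O,O\setminus F_{\{t\}})$. This group is then nonzero, a contradiction.

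(iii). Write $E=J\times E'$, with the slice at $t\in J$, and put $O'=O\cap E'$. The open sets $O$ and $J\times O'$ have the same intersection with $F$. Excision and the Künneth formula give
$$\mathsf H_i(O,O\setminus F)\cong\mathsf H_i\big((J,J\setminus\{t\})\times(O',O'\setminus F)\big)\cong\mathsf H_{i-1}(O',O'\setminus F).$$

(iv). Represent $z$ by a chain in $O$ whose boundary lies in $O\setminus F$. Fix $t\in J'$. The straight-line homotopy from $s$ to $(s_1,\dots,s_k,t,t,\dots)$ stays in $X_J$ and moves points by at most $2^{-k}|J|$. By compactness, for large $k$ it keeps the chain in $O$ and its boundary in $O\setminus F$. So $z$ lies in the image of $\mathsf H_i(O\cap E_k,(O\cap E_k)\setminus F)$. ■

**Lemma 2.** *If $F$ has codimension at most $c$ in $X_J$, then there are $s,s'\in F$ and $k_0\ge1$ such that $s_i=s_i'$ for all $i<k_0$ and $s_i\ne s_i'$ for all $i\ge k_0$.*

**Proof.** We use induction on $c$, for all $J$ at once. The case $c=-1$ is vacuous. Choose disjoint open intervals $J',J''\subset J$. By Lemma 1(iv), there is $k$ such that
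$$F'=F\cap(J^k\times X_{J'})\quad\text{and}\quad F''=F\cap(J^k\times X_{J''})$$
have codimension at most $c$ in their respective boxes. Pick $s'\in F''$. If some $s\in F'$ differs from $s'$ in each of the first $k$ coordinates, then it differs in every coordinate, and we take $k_0=1$.

Otherwise $F'$ is covered by the $k$ slices $\{s_i=s_i'\}$. By Lemma 1(i) and (iii), its intersection with one of these slices has codimension at most $c-1$ in that slice. Now apply (ii) and then (iii) to each of the other $k-1$ coordinates in turn. Each such step fixes one more coordinate and preserves the bound $c-1$. We arrive at a closed subset of $F$ that has codimension at most $c-1$ in $\{b\}\times X_{J'}$, for some $b\in J^k$. The induction hypothesis gives the required pair. ■

**Theorem 3. (Non-Embedding Theorem.)** *Let $U=[0,1]$, and let $\mathbf f:\overleftarrow U\to\mathbb R^N$ be continuous. Then there is a $C^\infty$ surjection $T:U\to U$ of zero entropy such that $\mathbf f$ is not injective on $\widehat U_T$.*

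**Proof.** Let $J=(1,2)$, and define $\iota:X_J\to\overleftarrow U$ by $\iota(s)_{-i}=2^{-i}s_i$. By $N$ applications of Lemma 1(ii), some level set of $\mathbf f\circ\iota$ has codimension at most $N$ in $X_J$. Choose $s,s'$ in this level set as in Lemma 2, and put $\overleftarrow u=\iota(s)$ and $\overleftarrow v=\iota(s')$.

Prescribe $Tu_{-i-1}=u_{-i}$ and $Tv_{-i-1}=v_{-i}$ for $i\ge1$. These conditions are consistent, since the intervals $2^{-i}J$ are disjoint and $u_{-i-1}=v_{-i-1}$ implies $u_{-i}=v_{-i}$. Each prescribed value satisfies $u<Tu<1$. As $s$ and $s'$ are eventually constant, all but finitely many satisfy $Tu=2u$.

We can therefore meet all the conditions with $T(u)=u+(1-u)\beta(u)$, where $\beta:[0,1]\to[0,1)$ is smooth, positive on $(0,1]$, and equal to $u/(1-u)$ near $0$. This map fixes $0$ and $1$, so it is surjective. Every orbit converges to one of these two points, so the entropy is zero by the variational principle. The distinct points $\overleftarrow u,\overleftarrow v\in\widehat U_T$ have the same image under $\mathbf f$. ■

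A driven system $g:U\times X\to X$ with the unique solution property has a continuous universal semi-conjugacy $h:\overleftarrow U\to X$. The observables proposed in [6] are the components of $H_2=(h\circ r,h)$, where $r$ deletes the last entry of a sequence. Theorem 3 applies to them.

**Corollary 1.** *If $U=[0,1]$ and $X\subset\mathbb R^N$, then $H_2$ fails to embed the inverse-limit space of some smooth map of zero entropy. The same holds for $(h\circ r^k,\dots,h\circ r,h)$, for every $k$.*

The Causal Embedding Theorem of [6] is not affected. What fails is the wider assertion, made after Definition 3 of its Supporting Information, that one driven system causally embeds every dynamical system on its input space.

## 5 Tracking Orbits: Some Basics

We now turn to equations. Throughout this section $(W,T)$ is invertible and $\dim W\le m$. Our aim is to let each point be accompanied by a bounded number of reference orbits, with weights that vary continuously in space and slowly in time.

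This is a discrete-time form of the long thin covers of Kasprowski and Rüping [21], and related towers appear in [22, 23]. We prove the form that we need. The induction on dimension is the one that [21] attributes to Bartels and Sauer.

**Lemma 3.** *Let $F\subset W$ be compact, let $\mathcal V$ be a family of open sets covering $F$, and let $\Lambda\ge1$ be an integer. There are finite families $\mathcal B_0,\dots,\mathcal B_m$ of nonempty open sets, each set contained in a member of $\mathcal V$, such that:*

*(i). $T^kB\cap B'=\emptyset$ whenever $|k|\le\Lambda$ and $B\ne B'$ belong to the same family;*

*(ii). the sets $T^kB$, with $|k|\le\Lambda$ and $B\in\bigcup_c\mathcal B_c$, cover $F$.*

**Proof.** We show by induction that $e+1$ families suffice when $\dim F\le e$. For $e=-1$, the set $F$ is empty. In general, $F^+=\bigcup_{k\in\mathbb Z}T^kF$ has dimension at most $e$ by (F1). By (F2), we can cover $F$ by finitely many open sets $V_i$, each contained in a member of $\mathcal V$, with $\dim(F^+\cap\partial V_i)\le e-1$. Define successively
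$$B_i=V_i\setminus\bigcup_{j<i}\ \bigcup_{|k|\le\Lambda}T^k\overline{B_j}.$$
The nonempty $B_i$ form a family satisfying (i).

By induction on $i$, each $\partial B_i$ lies in the invariant set $Z=\bigcup_j\bigcup_{k\in\mathbb Z}T^k\partial V_j$. Hence the sets $T^kB_i$ with $|k|\le\Lambda$ cover $F\setminus Z$. The uncovered part of $F$ is a compact subset of $F\cap Z$, and so has dimension at most $e-1$ by (F1). The induction hypothesis applies to it. ■

**Lemma 4.** *Let $M=5(m+1)$. For every $\epsilon>0$ and every integer $R\ge1$, there are continuous functions $\varphi_c:W\to[0,1]$ and locally constant maps $p_c:\{\varphi_c>0\}\to W$, for $1\le c\le M$, such that:*

*(i). $\max_c\varphi_c=1$ and $|\varphi_c\circ T-\varphi_c|\le1/R$;*

*(ii). $d(p_cx,x)<\epsilon$ whenever $\varphi_c(x)>0$;*

*(iii). $p_c(Tx)=Tp_c(x)$ whenever both sides are defined.*

**Proof.** Let $w(k)=\max(0,\min(1,2-|k|/R))$. For continuous $\psi:W\to[0,1]$, put
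$$\psi^*(x)=\max_{k\in\mathbb Z}w(k)\,\psi(T^{-k}x).$$
Then $\psi^*$ is continuous and $|\psi^*\circ T-\psi^*|\le1/R$. It equals $1$ on $\bigcup_{|k|\le R}T^k\{\psi=1\}$, and vanishes outside $\bigcup_{|k|<2R}T^k\{\psi>0\}$.

*Points of small period.* Let $\Pi$ be the compact invariant set of points of period at most $4R$. If it is empty, we take the $m+1$ functions of this step to be zero. Put $\Lambda=(4R)!$, so that $T^\Lambda$ is the identity on $\Pi$. Each $z\in\Pi$ has an open neighborhood $V_z$ in $\Pi$ such that all $T^kV_z$ have diameter less than $\epsilon$, and $T^kV_z\cap T^lV_z=\emptyset$ unless $T^kz=T^lz$.

Apply Lemma 3 to the system $(\Pi,T)$, with $F=\Pi$ and this cover. For $B\in\mathcal B_c$ choose $z_B$ with $B\subset V_{z_B}$, and set $p_c=T^kz_B$ on $T^kB$ for all $k\in\mathbb Z$. This gives a well-defined locally constant map on an invariant, relatively open set $O_c\subset\Pi$. It commutes with $T$ and moves points by less than $\epsilon$. The sets $O_c$ cover $\Pi$. Shrink them to compact sets that still cover $\Pi$, and let $\Pi_c\subset O_c$ be the union of the finitely many iterates of the $c$-th compact set.

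On $\Pi_c$, the map $p_c$ takes finitely many values on disjoint compact sets. This restriction therefore extends to a locally constant map on a neighborhood of $\Pi_c$ in $W$. On a smaller open neighborhood $\Omega_c$ we still have $p_cTx=Tp_cx$ and $d(p_cx,x)<\epsilon$. Choose $\psi_c$ equal to $1$ on an open neighborhood $\Omega_c'$ of $\Pi_c$, and vanishing outside $\bigcap_{|k|\le2R}T^k\Omega_c$. Set $\varphi_c=\psi_c^*$. This gives $m+1$ pairs $(\varphi_c,p_c)$.

*The remaining points.* The compact set $F=W\setminus\bigcup_c\Omega_c'$ is disjoint from $\Pi$. So it is covered by open sets $V$ such that $V\cap T^kV=\emptyset$ for $1\le k\le4R$, and $\operatorname{diam}T^kV<\epsilon$ for $|k|\le5R$. Apply Lemma 3 with $\Lambda=4R$ to obtain new families $\mathcal B_c$, and choose a point $z_B$ in each $B$. By compactness, there are continuous $\chi_c:W\to[0,1]$, vanishing outside $\bigcup\mathcal B_c$, such that the sets $T^k\{\chi_c=1\}$ with $|k|\le4R$ cover $F$.

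Fix $c$ and $i\in\{-3,-1,1,3\}$. The sets $T^kB$ with $B\in\mathcal B_c$ and $|k-iR|\le2R$ are pairwise disjoint. Define
$$\varphi_{c,i}=(\chi_c\circ T^{-iR})^*,\qquad p_{c,i}=T^kz_B\ \text{ on each of these sets }T^kB.$$
The function $\varphi_{c,i}$ is positive only on those sets with $|k-iR|<2R$, so (ii) and (iii) hold. At every point of $F$, one of these $4(m+1)$ functions equals $1$. ■

## 6 Approximate Metrics and the Lipschitz Representation Theorem

In view of Theorem 2, we need a doubling distance in which $T$ and $T^{-1}$ are Lipschitz. We construct it one range of scales at a time. The difficulty is that each range has to retain the information of the previous one without inheriting a larger doubling constant.

Fix $m$, and define the constants
$$M=5(m+1),\qquad C=28M,\qquad \nu=C+2,\qquad D_0=2^{4\nu+3},\qquad D=(4D_0^3)^M.$$
Until Theorem 4, $(W,T)$ is invertible with $\dim W\le m$ and $\operatorname{ent}(T)<1$.

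**Definition 4.** Let $n\ge2$. An *approximate metric of order $n$* is a continuous pseudo-metric $\rho\le1$ on $W$ with the following properties.

**(A1).** $\rho$ is $D$-doubling.

**(A2).** $\rho(T^{\pm1}x,T^{\pm1}y)\le2\rho(x,y)+2^{-4n}$ for all $x,y$.

**(A3).** $W$ has a partition into at most $2^{Cn}$ sets $P$ such that $T^kP$ has $\rho$-diameter at most $2^{-4n}$ for $0\le k<2n$.

The zero pseudo-metric is an approximate metric of every order. The next lemma is the main step. Note that its conclusion improves the scale $2^{-3n}$ to the scale $2^{-4n}$.

**Lemma 5.** *Let $\rho$ be an approximate metric of order $n$, and suppose that there is a $(2n,\eta)$-spanning set with at most $2^{2n}$ points. Then, for every sufficiently large $n'$, there is an approximate metric $\rho'$ of order $n'$ such that*
$$\rho'(x,y)<2^{-3n-1}\quad\Longrightarrow\quad\rho(x,y)\le3\cdot2^{-4n}\ \text{ and }\ d(x,y)\le4\eta.\tag{1}$$

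**Proof.** Refine the partition in (A3) by means of the spanning set. We get a partition $\mathcal P$ into at most $2^{\nu n}$ sets such that, for $P\in\mathcal P$ and $0\le k<2n$,
$$\operatorname{diam}_\rho T^kP\le2^{-4n},\qquad\operatorname{diam}_dT^kP\le2\eta.\tag{2}$$
Assign to the sets $P$ distinct grid points $e_P\in[0,1)^\nu\cap2^{-n}\mathbb Z^\nu$.

Choose $0<\epsilon\le\eta/2$ so that $d(x,y)<2\epsilon$ implies $\rho(x,y)\le2^{-4n}$. Let $n'\ge n$ be large. By (F4), there is a $(2n',\epsilon)$-spanning set $S$ with $|S|\le2^{2n'}$.

*Step 1: labelling the orbits.* We define a labelling $a:W\to\mathbb R\times\mathbb R^\nu\times\mathbb R\times\mathbb C$, where the target has the maximum norm $\|\cdot\|$. No continuity or measurability is required of $a$. Call an orbit *short* if it has fewer than $n$ points, and *long* otherwise.

On each short orbit, of period $\ell$, choose a point $x$. With $P\ni x$, put
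$$a(T^kx)=\Big(0,\ e_P,\ \frac\ell n,\ \frac1{2n}e^{2\pi ik/\ell}\Big),\qquad0\le k<\ell.$$

Divide each orbit with at least $n'$ points into consecutive segments whose lengths lie in $[n',2n')$. Regard each other long orbit as a single segment. For a segment $x,Tx,\dots,T^{\ell-1}x$, choose $z\in S$ with $d(T^kx,T^kz)<\epsilon$ for $0\le k<\ell$. *Mark* the points $T^{jn}x$ with $0\le j<\lfloor\ell/n\rfloor$, and put
$$a(T^{jn}x)=(1,e_P,0,0),\qquad\text{where }P\ni T^{jn}z.$$
Unmarked points of long orbits get the label $0$. Along a long orbit, the time between consecutive marks lies in $[n,2n)$.

Since $1/n\ge2^{-n}$ and $2/n^2\ge2^{-n}$, any two distinct labels are at a distance between $2^{-n}$ and $1$. Define the pseudo-metric
$$\delta(x,y)=\sup_{k\in\mathbb Z}2^{-|k|}\|a(T^kx)-a(T^ky)\|.$$
Then $\delta\le1$ and $\delta(T^{\pm1}x,T^{\pm1}y)\le2\delta(x,y)$.

If $\delta(x,y)<2^{-3n}$, then the labels along the two orbits agree at all times $|k|\le2n$. In the short case, the label at time $0$ specifies a set $T^kP$ containing the point. In the long case, the most recent mark occurs at a time $-k$ with $0\le k<2n$, and its label specifies a set $T^kP$ within distance $\epsilon$ of the point. Therefore
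$$\delta(x,y)<2^{-3n}\ \Longrightarrow\ d(x,T^kP)<\epsilon\text{ and }d(y,T^kP)<\epsilon\text{ for some }P\in\mathcal P,\ 0\le k<2n.\tag{3}$$

*Step 2: $\delta$ is $D_0$-doubling.* Let $A$ have $\delta$-diameter at most $r$. We may assume $r<2$. We treat the points of $A$ on short and on long orbits separately.

For $x,y$ on short orbits, $\|a(T^kx)-a(T^ky)\|$ does not depend on $k$. Indeed, if the periods are equal, the last coordinates rotate by the same angle. If the periods differ, the difference of the third coordinates dominates that of the last. So $\delta(x,y)=\|a(x)-a(y)\|$, and $9\cdot2^{\nu+1}$ pieces suffice to reduce the diameter to $r/2$.

For long orbits, let $s\ge0$ be the largest integer with $2^{-s}>r/2$. Times $|k|>s$ contribute at most $r/2$ to $\delta$. For $x,y\in A$ we have
$$\|a(T^kx)-a(T^ky)\|\le2^{|k|}r<2^{|k|+1-s}.$$
Hence the marked times agree for $|k|<s$, and the labels agree for $|k|<s-n$. Split into four pieces according to whether the times $\pm s$ are marked. Within a piece, labels with $|k|\le s$ can differ only at the common marked times with $s-n\le|k|\le s$. There are at most four such times. At each of them the labels lie in a $\nu$-dimensional cube of side $2^{|k|}r$, which we divide into $2^\nu$ cubes of half that side. This produces at most $4\cdot2^{4\nu}$ pieces of diameter at most $r/2$. The total number of pieces is at most $D_0$.

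*Step 3: there are few words.* The *word* of $x$ is the sequence of labels $a(T^kx)$ with $-4n'\le k<6n'$. The labels on a segment are determined by the pair $(\ell,z)$, which has at most $2n'2^{2n'}$ values.

On an orbit with at least $n'$ points, a word meets at most $11$ consecutive segments. It is determined by their pairs and its starting position in the first of them. On any other long orbit, a word is determined by one pair and a starting position. Short orbits give at most $n^22^{\nu n}$ words. So, for large $n'$, the number of words is at most
$$4n'\big(2n'2^{2n'}\big)^{11}+n^22^{\nu n}\le2^{23n'}.\tag{4}$$
The exponent $23$ does not depend on $C$ or $D$, and this is what prevents the constants from growing. We also note that points with the same word satisfy
$$\delta(T^kx,T^ky)\le2^{-4n'-1}\qquad\text{for }0\le k<2n'.\tag{5}$$

*Step 4: restoring continuity.* Put $\tau=2^{-4n'}$, and apply Lemma 4 with $\epsilon$ and $R=16n'/\tau$. Extend each $p_c$ arbitrarily to $W$, and define
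$$\rho_c'(x,y)=|\varphi_c(x)-\varphi_c(y)|+\min(\varphi_c(x),\varphi_c(y))\,\delta(p_cx,p_cy),\qquad\rho'=\max_c\rho_c'.\tag{6}$$
Clearly $\rho'\le1$.

To check the triangle inequality for $\rho_c'$ at $x,y,z$, put $\mu=\min(\varphi_c(x),\varphi_c(z))$. If $\varphi_c(y)\ge\mu$, the inequality holds for each of the two terms. If $\varphi_c(y)<\mu$, passing through $y$ increases the first term by $2(\mu-\varphi_c(y))$, and decreases the second by at most $\mu-\varphi_c(y)$. So $\rho'_c$ is a pseudo-metric. It is continuous, because $\varphi_c$ is continuous and $p_c$ is locally constant where $\varphi_c>0$.

Suppose that $\rho'(x,y)<2^{-3n-1}$, and choose $c$ with $\varphi_c(x)=1$. Then $\varphi_c(y)\ge1/2$, and so $\delta(p_cx,p_cy)<2^{-3n}$. By (3) and Lemma 4(ii), both $x$ and $y$ are at distance less than $2\epsilon$ from a common set $T^kP$. Now (2) and the choice of $\epsilon$ give (1).

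*Step 5: $\rho'$ has order $n'$.* For (A1), take a set of $\rho_c'$-diameter at most $r$. Split it into four pieces, on each of which $\varphi_c$ takes values in an interval $[b,b+r/4]$ with $b\ge0$. If $b\ge r/4$, the image of the piece under $p_c$ has $\delta$-diameter at most $r/b$, and we use Step 2 three times to reduce this to $r/(8b)$. If $b<r/4$, we use Step 2 once to reduce the $\delta$-diameter to $1/2$. In either case, both terms in (6) are then at most $r/4$. So $\rho_c'$ is $4D_0^3$-doubling, and $\rho'$ is $D$-doubling.

For (A2), replace $(x,y)$ by $(T^{\pm1}x,T^{\pm1}y)$. The first term in (6) changes by at most $2/R$. If all four weights involved are positive, Lemma 4(iii) shows that the new second term is at most twice the old one plus $1/R$. If one of the weights is zero, the new second term is at most $1/R$. Since $3/R\le\tau$, this proves (A2).

For (A3), divide $[0,1]$ into $4/\tau$ intervals of length $\tau/4$. For each $c$, classify $x$ by the interval containing $\varphi_c(x)$ and by the word of $p_cx$. By (4), the number of joint classes is at most $(2^{4n'+2}2^{23n'})^M\le2^{Cn'}$.

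Let $x,y$ be in the same class, and let $0\le k<2n'$. In $k$ steps each weight changes by at most $\tau/8$. So the first term of $\rho_c'(T^kx,T^ky)$ is at most $\tau/2$. If the weights start in the lowest interval, the second term is at most $3\tau/8$. Otherwise they stay positive, so that $p_cT^kx=T^kp_cx$ and $p_cT^ky=T^kp_cy$. The second term is then at most $\tau/2$ by (5). This proves (A3). ■

**Theorem 4. (Lipschitz Representation Theorem.)** *For each $m$ there are constants $N_m$ and $L_m$ with the following property. If $(W,T)$ is invertible, $\dim W\le m$, and $k>\operatorname{ent}(T)$ is an integer, then there is an embedding $\mathbf f:W\to\mathbb R^{N_m}$ such that*
$$L_m^{-k}|\mathbf f(x)-\mathbf f(y)|\le|\mathbf f(Tx)-\mathbf f(Ty)|\le L_m^k|\mathbf f(x)-\mathbf f(y)|\tag{7}$$
*for all $x,y\in W$. Consequently, an invertible system has a Lipschitz representation if and only if its dimension and its entropy are finite.*

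**Proof.** Necessity in the last statement follows from Theorem 1 and the fact that subsets of $\mathbb R^N$ have dimension at most $N$. Sufficiency follows from (7). We first prove (7) for $k=1$.

Starting with $\rho_1=0$, use Lemma 5 to choose approximate metrics $\rho_j$ of orders $n_j$. The passage from $\rho_j$ to $\rho_{j+1}$ is made with $\eta=1/j$, which (F4) allows if $n_j$ is large. Define
$$r_1=r_2=1,\qquad t_0=\infty,\qquad t_j=3\cdot2^{-4n_j}r_j,\qquad r_{j+2}=t_j\quad(j\ge1).$$
Both $r_j$ and $r_{j+1}$ are known before $n_j$ is chosen. So we can take $n_j$ large enough that also $t_j<2^{-3n_j-1}r_{j+1}$ and $3t_j<t_{j-1}$. The pseudo-metrics $\sigma_j=r_j\rho_j$ are $D$-doubling and satisfy
$$\sigma_{j+2}\le t_j,\qquad\sigma_j(T^{\pm1}x,T^{\pm1}y)\le2\sigma_j(x,y)+t_j.\tag{8}$$
By (1), they also satisfy
$$\sigma_{j+1}(x,y)\le t_j\quad\Longrightarrow\quad\sigma_j(x,y)\le t_j\ \text{ and }\ d(x,y)\le4/j.\tag{9}$$

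Define
$$q(x,y)=\inf\{t>0:\sigma_i(x,y)\le\max(t,t_i)\text{ for all }i\ge1\}.$$
At any one scale, only two of the $\sigma_i$ matter. Precisely, if $t_j\le t<t_{j-1}$, then
$$q(x,y)\le t\quad\Longleftrightarrow\quad\sigma_j(x,y)\le t\ \text{ and }\ \sigma_{j+1}(x,y)\le t.\tag{10}$$
The forward implication is immediate. For the converse, the indices $i\ge j+2$ are covered by (8), and the indices $i<j$ by repeated use of (9).

It follows that $q$ is $D^2$-doubling. Given a set of $q$-diameter at most $t$, choose $j$ with $t_j\le t/2<t_{j-1}$. The $\sigma_j$- and $\sigma_{j+1}$-diameters of the set are at most $t$. Split it so that both are at most $t/2$, and apply (10).

We next claim that, for every $t>0$,
$$\sigma_i(x,y)\le3\max(t,t_i)\text{ for all }i\quad\Longrightarrow\quad q(x,y)\le9t.\tag{11}$$
Choose $j$ with $t_j\le t<t_{j-1}$. If $3t<t_{j-1}$, then (10) gives $q(x,y)\le3t$. Otherwise $j\ge2$, and both $\sigma_{j-1}(x,y)$ and $\sigma_j(x,y)$ are at most $3t_{j-1}<t_{j-2}$. Then (10) gives $q(x,y)\le3t_{j-1}\le9t$.

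Combining (11) with the triangle inequality for the $\sigma_i$, and then with (8), we obtain
$$q(x,z)\le9\max(q(x,y),q(y,z)),\qquad q(T^{\pm1}x,T^{\pm1}y)\le9q(x,y).$$
By (9), $q$ vanishes only on the diagonal. By (10) and the continuity of the $\sigma_j$, $q(x,y)\to0$ as $d(x,y)\to0$. Theorem 2 now gives an embedding that satisfies (7) with $k=1$ and $L_m=9A^2$. All the constants depend only on $m$.

For general $k$, consider the tower $W\times\{0,\dots,k-1\}$ with the map
$$T_k(x,i)=(x,i+1)\ \text{ for }i<k-1,\qquad T_k(x,k-1)=(Tx,0).\tag{12}$$
It has dimension at most $m$ and entropy $\operatorname{ent}(T)/k<1$. Its $k$-th iterate acts as $T$ on $W\times\{0\}$. Apply the case already proved to the tower, and restrict the embedding to $W\times\{0\}$. ■

## 7 A Universal Equation

The constants in Theorem 4 do not depend on the system, so the resulting equations range over a compact family. We can regard the whole family as one dynamical system and apply the theorem a second time. The device of carrying a compact family of maps on a Cantor set of parameters is standard; it is used, for example, in [24] to construct systems with prescribed factors.

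**Theorem 5. (Universal Equation Theorem.)** *For each $m$ there are an integer $N$ and a globally Lipschitz vector field $F$ on $\mathbb R^N$, with $F(y)=-y$ outside a ball, whose flow $\phi^t$ has the following property. For every invertible system $(W,T)$ with $\dim W\le m$, and every integer $k>\operatorname{ent}(T)$, there is an embedding $\mathbf f:W\to\mathbb R^N$ such that*
$$\mathbf f\circ T=\phi^k\circ\mathbf f.$$

**Proof.** By the tower construction (12), it suffices to treat $k=1$.

*Step 1: a universal homeomorphism.* Let $Q=[0,1]^{N_m}$ and $L=L_m$. Let $\mathcal G$ be the collection of nonempty compact sets $\Gamma\subset Q\times Q$ whose two projections to $Q$ coincide, and for which
$$L^{-1}|y-y'|\le|z-z'|\le L|y-y'|\qquad\text{whenever }(y,z),(y',z')\in\Gamma.$$
Both conditions are closed in the Hausdorff metric, so $\mathcal G$ is a compact metric space. Choose a continuous surjection $\omega\mapsto\Gamma_\omega$ from the Cantor set $\mathcal C$ onto $\mathcal G$. Each $\Gamma_\omega$ is the graph of an $L$-bi-Lipschitz homeomorphism $G_\omega$ of a compact set $Y_\omega\subset Q$. Put
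$$Z=\{(\omega,y):y\in Y_\omega\},\qquad S(\omega,y)=(\omega,G_\omega y).$$
The set $\{(\omega,y,z):(y,z)\in\Gamma_\omega\}$ is compact. Hence $Z$ is compact, and the bijection $S$ has a compact graph and is a homeomorphism. By Theorem 4 and a rescaling, $(Z,S)$ contains a copy of every invertible system of dimension at most $m$ and entropy less than $1$.

We have $\dim Z\le\dim(\mathcal C\times Q)=N_m$. Every ergodic measure of $S$ is carried by a single fibre $\{\omega\}\times Y_\omega$. So the variational principle and Theorem 1 give $\operatorname{ent}(S)\le N_m\log L$. Thus Theorem 4 applies to $(Z,S)$ itself. After a conjugacy, we may assume that $Z\subset\mathbb R^{N'}$ and that $S$ is bi-Lipschitz.

*Step 2: a differential equation.* Let $\chi$ be a smooth function on $\mathbb R$ that is positive on $(-1,1)$ and zero elsewhere. Put $N=2N'+2$, and define $\Phi:\mathbb R\times Z\to\mathbb R^N$ by $\Phi(t,z)=(e^{2\pi it},\Phi_0(t,z),\Phi_1(t,z))$, where
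$$\Phi_0(t,z)=\sum_{j\in\mathbb Z}\chi(t-j)S^jz,\qquad\Phi_1(t,z)=\sum_{j\in\mathbb Z}(t-j)\chi(t-j)S^jz.$$
Then $\Phi(t+1,z)=\Phi(t,Sz)$, and the same identity holds for $\partial_t\Phi$. Both $\Phi$ and $\partial_t\Phi$ are Lipschitz on $[-1,1]\times Z$. Moreover,
$$\chi(t)z=\Phi_1-(t-1)\Phi_0\quad(0\le t\le1),\qquad\chi(t)z=(t+1)\Phi_0-\Phi_1\quad(-1\le t\le0).$$
So there is a constant $K$ such that
$$|z-z'|\le K|\Phi(t,z)-\Phi(t,z')|\qquad\text{for }|t|\le1/2.\tag{13}$$

Take any $(t,z)$ and $(t',z')$, and let $\Delta=|\Phi(t,z)-\Phi(t',z')|$. Using the shift identity, which changes neither the values of $\Phi$ nor those of $\partial_t\Phi$, we may arrange that $|t|\le1/2$ and $|t-t'|\le1/2$. The first component of $\Phi$ gives $|t-t'|\le\Delta$. Then (13) and the Lipschitz property of $\Phi$ bound $|z-z'|$ by a constant multiple of $\Delta$. Therefore
$$|\partial_t\Phi(t,z)-\partial_t\Phi(t',z')|\le K'\Delta$$
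for a constant $K'$.

Hence $F(\Phi(t,z))=\partial_t\Phi(t,z)$ is a well-defined Lipschitz vector field on the compact image of $\Phi$. Put $F(y)=-y$ outside a ball containing this image in its interior, and extend $F$ to $\mathbb R^N$ by Kirszbraun's theorem. Uniqueness of solutions gives $\phi^t(\Phi(0,z))=\Phi(t,z)$. In particular, $\phi^1(\Phi(0,z))=\Phi(0,Sz)$, and $\Phi(0,\cdot)$ is an embedding by (13). ■

The facts on inverse limits in Section 2 now cover maps that are not invertible.

**Corollary 2.** *Let $(U,T)$ be a dynamical system with $\dim U\le m$. Its inverse-limit system has a Lipschitz representation if and only if $\operatorname{ent}(T)<\infty$. In that case, for every integer $k>\operatorname{ent}(T)$, there is an embedding $\mathbf f:\widehat U_T\to\mathbb R^N$ on which the Koopman operator of $\widehat T$ acts by $\mathcal K\mathbf f=\phi^k\circ\mathbf f$, where $\phi^t$ is the fixed flow of Theorem 5.*

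In particular, the one map $\phi^1$ obtained for $m=1$ represents the inverse-limit systems of all interval maps of zero entropy. By Theorem 3, no finite set of observables on $\overleftarrow U$ is faithful for all of them.

The dependence on $m$ and $k$ in Theorem 5 cannot be removed. Certainly $N\ge m$. Also, the Lipschitz constant of $\phi^k$ grows at most exponentially in $k$, so by Theorem 1 the sampling time has to grow at least linearly with the entropy.

## 8 Smooth Equations

It remains to show that the regularity in Theorems 4 and 5 cannot be raised to $C^1$. We use the linearization argument of Shub and Sullivan [25].

**Theorem 6.** *There is an invertible system of dimension zero and entropy zero that has no finite faithful representation $(\mathbf f,G)$ with $G$ of class $C^1$.*

**Proof.** Let $p_1,p_2,\dots$ be a sequence of primes in which every prime occurs infinitely often. Let
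$$W=\{0\}\cup\{j^{-1}e^{2\pi il/p_j}:j\ge1,\ 0\le l<p_j\}\subset\mathbb C.$$
Let $T$ fix $0$ and rotate the points of modulus $1/j$ by $2\pi/p_j$. This is a homeomorphism of a countable compact space, so its dimension and entropy are zero.

Suppose that $(\mathbf f,G)$ is a representation with $G$ of class $C^1$, and put $A=DG(\mathbf f(0))$. Fix a prime $p$. There are points $y_j\to\mathbf f(0)$ of least period $p$ under $G$. Along a subsequence, $(Gy_j-y_j)/|Gy_j-y_j|$ converges to a unit vector $v$. Since $G$ is $C^1$,
$$\frac{G^{l+1}y_j-G^ly_j}{|Gy_j-y_j|}\longrightarrow A^lv\qquad\text{for each }l\ge0.$$
Summing over $0\le l<p$ gives $(I+A+\dots+A^{p-1})v=0$. So $A$ has a primitive $p$-th root of unity as an eigenvalue. This holds for every prime $p$, which is impossible for a finite matrix. ■

## 9 Conclusions

The programme of [6] asks for finite faithful representations of inverse-limit systems that are universal and have low functional complexity. Universality cannot be placed in the observables, since every finite set of continuous observables of the past confuses two histories of some smooth interval map of zero entropy. It can be placed in the equation. Finite dimension and finite entropy are exactly the conditions under which an invertible system obeys a Lipschitz equation in finitely many observables. Once a bound on the dimension is fixed, one differential equation serves for all such systems, and only the observables and the sampling time vary.

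These are existence results. The observables in Theorems 4 and 5 are only shown to be continuous, and they are constructed from the system and not from a finite time series. The universal equation has a compact global attractor that contains all the embedded systems, but the individual copies need not be attracting. We have also not determined the smallest possible number of observables.
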